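\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{requirement}[theorem]{Requirement}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\cP}{\mathcal P}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\tO}{\widetilde O}
\newcommand{\poly}{\operatorname{poly}}
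\newcommand{\mar}{\operatorname{mar}}
\newcommand{\cell}{\operatorname{cell}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Spread}{\cA_{\rm Spread}}
\newcommand{\Reduce}{\cA_{\rm ReduceDomain}}

\title{Private Domain Reduction for Halfspaces:\\ Releasing the Entire Feasible Region at Log-Star Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a differentially private algorithm that, given $n$ points from a finite domain $\cU\subset\R^d$, publishes a partition of $\cU$ into at most $2^K$ parts such that, for every halfspace, at most $K$ of the points lie in parts that the halfspace splits. Here $K=\poly(d,\log n,\log^*|\cU|)$. Running a private algorithm on one representative of each part therefore replaces $\log|\cU|$ by $K$ in its error, while changing every halfspace count by at most $K$. As a consequence, the \emph{entire} feasible region of a linear program with integer coefficients bounded by $X$ can be released at the cost of $\poly(d,\log n,\log^*X)$ violated constraints. Such bounds were known for releasing a single solution. We obtain the same kind of bound for convex hulls, for halfspace range counting with relative error, and for all of these under continual observation.
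\end{abstract}

\section{Introduction}

Many arguments in learning theory and computational geometry begin by discarding the domain. Only the $n$ input points matter, and on these points there are only $n^{O(d)}$ different halfspaces. An algorithm that handles personal data cannot begin this way, because the set of input points is exactly what it has to hide. We work with the following notion of privacy.

\begin{definition}[\cite{DMNS06}]
Two distributions are \emph{$(\eps,\delta)$-close} if every event has probability, under either one, at most $e^\eps$ times its probability under the other, plus $\delta$. An algorithm $\cA$ is \emph{$(\eps,\delta)$-differentially private} if $\cA(S)$ and $\cA(S')$ are $(\eps,\delta)$-close whenever $S,S'\in\cU^n$ differ in one record.
\end{definition}

The general tools of differential privacy, such as the exponential mechanism and private multiplicative weights, pay a power of $\log|\cU|$ for having to work with the whole domain. Some dependence on $\cU$ is unavoidable, but for several geometric problems it has been brought down to $\log^*|\cU|$ by dedicated algorithms. In this work we show that, for halfspaces, this saving can be obtained once, in a private preprocessing step, after which the general tools apply.

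\subsection{Existing Results}

In this subsection we suppress the privacy and confidence parameters.

On the line, the basic task is to output a point between the smallest and the largest input points. It requires $\Omega(\log^*|\cU|)$ points \cite{BNSV15}, and $\tO(\log^*|\cU|)$ points suffice \cite{CLNSS23}. Bun et al.\ \cite{BNSV15} turned this task into a domain reduction. They sort the data, cut it into consecutive blocks, and publish an interior point of each block. The published points divide the line into few intervals, and a threshold splits only one of them.

In higher dimensions, bounds in terms of $\log^*$ are known for finding \emph{one} object. Beimel et al.\ \cite{BMNS19} find a center point. Kaplan, Mansour, Stemmer and Tsfadia \cite{KMST20} study the \emph{linear feasibility problem}, in which each record is a constraint $\langle a,x\rangle\ge w$ on $x\in\R^d$ with integer coefficients in $[-X,X]$. Given a feasible system, they find a point that violates about $d^{2.5}\cdot2^{O(\log^*X)}$ constraints, and use it to learn halfspaces. The sample complexity of learning was later made nearly linear in $\log^*X$, namely $\tO(d^{5.5}\log^*X)$ by Nissim, Tsfadia and Yan \cite{NTY25} and $\tO(d^{2.5}\log^*X)$ by Karni and Tsfadia \cite{KT26}.

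A single solution is of little use to an analyst who later changes the objective or adds constraints of her own. She needs the set of all solutions. For linear \emph{equations} this set can be released with a loss that depends on neither $n$ nor the domain \cite{KMMST25}. It is then an affine subspace, which has a short description. The feasible region of $n$ \emph{inequalities} can have $n$ facets. Exploring it by repeated calls to a private solver takes a number of calls that grows polynomially with $n$, and composition then gives an error polynomial in $n$.

Error polylogarithmic in $n$ is achieved by the algorithm PREM of Ghazi et al.\ \cite{PREM25}, which answers any family of counting queries up to a small relative error. For halfspaces its additive error is about $\poly(d,\log n)\cdot\log^{3/2}|\cU|$, and it can be used to release the feasible region with a loss polynomial in $d$, $\log n$ and $\log X$. As far as we know, for no $d\ge2$ was it known how to combine this dependence on $n$ with a $\log^*$ dependence on the domain.

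\begin{question}\label{q:main}
Can all solutions of a system of linear inequalities be released privately at a cost comparable to that of releasing one?
\end{question}

\subsection{Our Results}

We answer Question~\ref{q:main} positively, up to a polynomial. Below, $\beta$ is the failure probability.

\begin{theorem}[Releasing the Feasible Region, Informal]\label{thm:introLP}
There is an $(\eps,\delta)$-differentially private algorithm that, given $n$ linear constraints on $\R^d$ with integer coefficients in $[-X,X]$, outputs a polyhedron $\cP$ such that with probability $1-\beta$, every feasible point lies in $\cP$ and every point of $\cP$ violates at most
$\poly\big(d,\log^*X,\frac1\eps,\log\frac n{\beta\delta}\big)$
constraints.
\end{theorem}

In the usual regime $\delta\le1/n$, the dependence on $n$ is absorbed by the dependence on $\delta$. Once $\cP$ is published, any number of objectives can be optimized over it, under any public side constraints (integrality, for example), at no further privacy cost. Each optimum is at least as good as the true one and violates few constraints. In fact, we can estimate the number of violated constraints at every point. In dual form this reads as follows.

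\begin{theorem}[Halfspace Range Counting, Informal]\label{thm:introCount}
For every finite $\cU\subset\R^d$ there is an $(\eps,\delta)$-differentially private algorithm that, given $S\in\cU^n$, outputs a weighted point set. With probability $1-\beta$, every halfspace $h$ has weight
\[
(1\pm\zeta)\,|S\cap h|\ \pm\ \poly\Big(d,\log^*|\cU|,\frac1\eps,\frac1\zeta,\log\frac n{\beta\delta}\Big).
\]
\end{theorem}

The relative error cannot be removed: for $d\ge2$, a purely additive error must be polynomial in $n$ \cite{MN12}. The dependence on $\log^*|\cU|$ cannot be removed even for $d=1$ \cite{BNSV15}. Section~\ref{sec:apps} also treats convex hulls, infeasible systems, and data that arrives in a stream.

\paragraph{Private Domain Reduction.}
All of these results follow from our main theorem. A halfspace \emph{splits} a set if it contains some, but not all, of its points.

\begin{theorem}[Domain Reduction, Informal]\label{thm:introMain}
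For every finite $\cU\subset\R^d$ there are $K=\poly\big(d,\log\frac n{\beta\delta}\big)\cdot(\log^*|\cU|)^2/\eps^2$ and an $(\eps,\delta)$-differentially private algorithm that, given $S\in\cU^n$, outputs a partition of $\cU$ into at most $2^K$ parts. With probability $1-\beta$, for every halfspace, at most $K$ points of $S$ lie in parts that it splits.
\end{theorem}

Move every record to a fixed representative of its part. The logarithm of the domain size is now at most $K$, and each halfspace sees at most $K$ records change sides. Any private algorithm can then be run on the new domain as a black box. Our results are information-theoretic. The algorithms do not run in polynomial time, and the degree of the polynomial in $d$ is large. For finding a single solution, the earlier bounds remain better.

\paragraph{A Paradigm for Privately Choosing Groups.}
The obstacle to extending the one-dimensional reduction is that there is no order by which to form blocks. Any small set of points near a common hyperplane may need a private computation of its own. These sets overlap, and they can only be found by looking at the data.

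We show that such groups can be chosen without a private selection procedure. Suppose that some groups are \emph{admissible}, and that subsets of admissible groups are admissible. Draw an admissible group $G$ with probability proportional to $\gamma^{|G|}$, keep it secret, and publish the output of a private algorithm run on $G$. Every group that contains a given user is outweighed, by a factor $1/\gamma$, by the same group without her. We deduce that she pays only for the groups she actually joins, however many groups are drawn (Section~\ref{sec:groups}).

In our application each user secretly keeps a simplex around her point, and a group is admissible if one halfspace splits the simplices of all its members. The group publishes an approximate Forster transform of its points (Section~\ref{sec:forster}). This defines a public grid in which no halfspace splits the cells of nearly all members. Each member then shrinks her simplex into her grid cell, so a noticeable fraction of the simplices must really shrink. Since groups are drawn at random, each simplex really shrinks only a few times. Thus large admissible groups soon run out (Section~\ref{sec:main}). At that point every halfspace splits few simplices, and each simplex has a short description in terms of the published transforms.

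\subsection{Other Related Work}

Polynomial-time private solvers that return one solution, with a loss polynomial in $\log X$, appear in \cite{KMMST25,ENNV25}. Gao and Sheffet \cite{GS21} privately approximate Tukey regions in low dimensions, allowing an error in distance as well as in depth.

Charging a user only for the steps that concern her is an idea from \cite{GLMRT10,KMS21,CL23}, and the slicing technique of \cite{CLNSS23} does so for groups defined by an order. Hiding a non-private choice behind a private algorithm is the idea of the relabeling procedure of \cite{BNS15}. Section~\ref{sec:forster} combines sample-and-aggregate \cite{NRS07} with the convexification idea of \cite{KMST20}: a non-convex goal can be reached if convex combinations of very good points are still fairly good. Our perturbation into general position also follows \cite{KMST20}. Without privacy, partitions with low crossing number and random sampling are classical tools \cite{Cla87,Mat92}, and Forster transforms were used for point location in \cite{HKLM20}. Our use of containers against adaptively changing distributions is similar to that of \cite{HRS20}.

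\section{Preliminaries}

\paragraph{Notations.}
Throughout, $\cU\subset\R^d$ is finite with $|\cU|\ge2$, the database is $S=(a_1,\dots,a_n)\in\cU^n$, and \emph{user} $i$ holds the record $a_i$. Points of $S$ are counted with multiplicity. We assume $\eps\in(0,1]$ and $\beta,\delta\in(0,1/2)$. Let $D=d+1$ and $\bar x=(x,1)\in\R^D$. For nonzero $y\in\R^D$ let $h_y=\{x\in\R^d:\langle y,\bar x\rangle\ge0\}$. Halfspaces are sets of this form unless we call them open. Open and closed halfspaces cut the same subsets from a finite set. Simplices may have any dimension. For symmetric matrices, $A\preceq B$ means that $B-A$ is positive semidefinite. The notation $\tO$ hides factors polylogarithmic in its argument, in $n$, and in the inverse privacy and confidence parameters.

\subsection{Preliminaries from Differential Privacy}

Privacy is preserved by post-processing, and the parameters $\eps,\delta$ add up under adaptive composition. We use two algorithms as black boxes.

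\begin{proposition}[{\cite[Theorem 3]{NTY25}}]\label{prop:hull}
Let $\cY\subset\R$ be finite and let $\beta_0,\delta_0\in(0,1/2)$. For some $k=\tO(q^{5.5}\log^*|\cY|)$ there is a $(1,\delta_0)$-differentially private algorithm with finite range that, given $k$ points of $\cY^q$, outputs a point of their convex hull with probability at least $1-\beta_0$.
\end{proposition}

\begin{proposition}[{\cite[Theorem 3.1]{PREM25}}]\label{prop:prem}
Let $\cF$ be a family of subsets of a finite set $\cU'$, and let $\zeta\in(0,1/2)$. There is an $(\eps,\delta)$-differentially private algorithm that, given $S'\in(\cU')^n$, outputs nonnegative weights on $\cU'$. With probability at least $1-\beta$, the weight of every $f\in\cF$ differs from $|S'\cap f|$ by at most
\[
\zeta\,|S'\cap f|+\tO\Big(\frac1{\zeta\eps}\sqrt{\log|\cU'|}\,\log\frac{|\cF|}\beta\Big).
\]
\end{proposition}

\subsection{Halfspaces and Convex Hull}

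By Carath\'eodory's theorem, a point in the convex hull of a subset of $\R^q$ lies in a simplex spanned by at most $q+1$ of its points. We also use the following standard consequences of VC theory.

\begin{fact}\label{fact:vc}
Halfspaces cut at most $(N+1)^{q+1}$ subsets from $N$ points of $\R^q$, and $N$ halfspaces of $\R^q$ determine at most $(N+1)^{q+1}$ membership patterns. Moreover, for some $b=O\big((q\log\frac q\alpha+\log\frac1\beta)/\alpha^2\big)$, a uniformly random subset of a given size at least $b$ of a finite multiset in $\R^q$ preserves, with probability at least $1-\beta$, the fraction of points in every halfspace up to $\pm\alpha$.
\end{fact}

\begin{fact}[{Containers \cite[Theorem 2.6]{BKMS19}}]\label{fact:containers}
Let $\nu$ be a distribution with finite support $V\subset\R^D$, and let $\theta\in(0,1/2)$. There is a family of $(D/\theta)^{O(D)}$ subsets of $V$, called \emph{containers}, such that for every halfspace $g$ of $\R^D$ some container $J$ satisfies $g\cap V\subseteq J$ and $\nu(J\setminus g)\le\theta$.
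\end{fact}

This is stated in \cite{BKMS19} for uniform $\nu$. For general $\nu$, replace each $v\in V$ by a cluster of $\lceil|V|\nu(v)\rceil$ points, so close to $v$ that every set $g\cap V$ is cut out by a halfspace that splits no cluster. There are at most $2|V|$ points. Apply the uniform version with $\theta/2$, and keep in each container those $v$ whose entire cluster it contains.

\begin{fact}[\cite{For02}]\label{fact:forster}
Let $B$ be a finite set of at least $D$ vectors in $\R^D$, every $D$ of which are linearly independent. There is an invertible matrix $A$ such that the unit vectors $u=Av/\|Av\|$ satisfy $\E_{v\in B}[uu^\top]=I/D$.
\end{fact}

The next claim puts all databases in general position at once.

\begin{claim}\label{claim:shift}
There are $z_1,\dots,z_n\in\R^d$, depending only on $\cU$ and $n$, such that:
\begin{enumerate}
\item For every $S\in\cU^n$, every $D$ of the points $a_1+z_1,\dots,a_n+z_n$ are affinely independent.
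\item For every halfspace $h$ there is a halfspace $h'$ such that $a\in h\iff a+z_i\in h'$ for all $a\in\cU$ and $i\in[n]$.
\end{enumerate}
\end{claim}
\begin{proof}
Each of the finitely many sets $h\cap\cU$ is cut out by a halfspace whose boundary avoids $\cU$. So the second item holds whenever the $z_i$ are short enough. The first fails only on the zero sets of finitely many nonzero polynomials in $(z_1,\dots,z_n)$.
\end{proof}

We fix such shifts and write $p_i=a_i+z_i$.

\section{Privately Choosing Groups}\label{sec:groups}

This section involves no geometry. A \emph{group} is a subset $G\subseteq[n]$. Let $\cM$ be a randomized algorithm with finite range that receives the indices and records of the members of a group. We write $\cM_G$ for its output distribution.

\begin{definition}[Group process]
Every user has a secret state, which initially depends only on her index and record, and which includes a counter of the groups she has joined. In each step $t=1,\dots,T$, some groups are \emph{admissible}, and the process does the following.
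\begin{enumerate}
\item It draws an admissible group $G_t$ with probability proportional to $\gamma^{|G_t|}$.
\item It draws $Q_t\sim\cM_{G_t}$.
\item Each member of $G_t$ increments her counter and updates the rest of her state as a function of her state and $Q_t$.
\end{enumerate}
The output is $(Q_1,\dots,Q_T)$.
\end{definition}

\begin{requirement}\label{req:groups}
\begin{enumerate}
\item[(a)] The empty group is admissible, and so is every subset of an admissible group.
\item[(b)] Whether a group is admissible depends only on $t$ and on the states of its members.
\item[(c)] A user whose counter equals $R$ belongs to no admissible group.
\item[(d)] For every group $G$ and every $i\notin G$, the distributions $\cM_G$ and $\cM_{G\cup\{i\}}$ are $(1,\delta_0)$-close.
\end{enumerate}
\end{requirement}

\begin{theorem}\label{thm:groups}
Let $\lambda=1+\frac2\eps\ln\frac{12}\delta$, let $\gamma=\frac1{12\lambda^2R}$, and let $\delta_0\le\frac\delta{10R}$. For every $T$, a group process that satisfies Requirement~\ref{req:groups} is $(\eps,\delta)$-differentially private.
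\end{theorem}

\begin{proof}
Fix a database and a user $i$. We compare the process with one whose output does not depend on her record.

\paragraph{Removing $\delta_0$.}
For $G\not\ni i$, item (d) gives $\sum_Q\big(\cM_{G\cup\{i\}}(Q)-e\cM_G(Q)\big)_+\le\delta_0$. Moving this excess to outputs that have room for it yields a distribution $\cM'_{G\cup\{i\}}\le e\cM_G$ within statistical distance $\delta_0$ of $\cM_{G\cup\{i\}}$. Let $P$ be the law of $(G_t,Q_t)_{t\le T}$ when $\cM'$ is used for the groups that contain $i$. At most $R$ such groups are drawn, so $P$ is within statistical distance $\delta/10$ of the true law.

\paragraph{A shadow process.}
Define a second law $\mu$ on sequences $(G_t,Q_t)_{t\le T}$, using the same rule for updating states. In each step, draw an admissible $G\not\ni i$ with probability proportional to $\gamma^{|G|}$, draw $Q_t\sim\cM_G$, and put
\[
u=\gamma\cdot\mathbf 1[G\cup\{i\}\text{ is admissible}]\cdot\frac{\cM'_{G\cup\{i\}}(Q_t)}{\cM_G(Q_t)}\ \in[0,3\gamma].
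\]
With probability $u/(1+u)$ set $b_t=1$ and $G_t=G\cup\{i\}$. Otherwise set $b_t=0$ and $G_t=G$. By (b), the law of $(Q_1,\dots,Q_T)$ under $\mu$ does not depend on the record of $i$.

Condition on the first $t-1$ steps, and let $\bar u=\E_\mu[u]$. By (a), every admissible group that contains $i$ is $G\cup\{i\}$ for an admissible $G\not\ni i$. Under $P$, the outcomes $(G,Q)$ and $(G\cup\{i\},Q)$ therefore have weights $\gamma^{|G|}\cM_G(Q)$ and $u\gamma^{|G|}\cM_G(Q)$, and these are all the outcomes. Hence the likelihood ratio of $P$ to $\mu$ in step $t$ is
\[
\rho_t=\frac{1+u}{1+\bar u},
\]
for either value of $b_t$.

\paragraph{Bounding the likelihood ratio.}
Let $\kappa=1/(2R)$, so that $2\lambda^2u\le\kappa\le1/2$, and let $\ell\in\{\lambda,-\lambda\}$. For $\xi\in[0,u]$ we have $(1+\xi)^{\ell-2}\le2(1+u)^{\ell-1}$. For $\ell=\lambda$ this holds because $\lambda\ge2$, and for $\ell=-\lambda$ because $(1+u)^{-\lambda-1}\ge1-(\lambda+1)u\ge1/2$. Taylor's theorem now gives
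\[
(1+u)^\ell\le1+\ell u+2\lambda^2u^2(1+u)^{\ell-1}\le1+\ell u+\kappa u(1+u)^{\ell-1}.
\]
Consequently, conditioned on the first $t-1$ steps,
\[
\E_\mu\big[\rho_t^\ell(1-\kappa)^{b_t}\big]
=\frac{\E_\mu\big[(1+u)^\ell-\kappa u(1+u)^{\ell-1}\big]}{(1+\bar u)^\ell}
\le\frac{1+\ell\bar u}{(1+\bar u)^\ell}\le1,
\]
by Bernoulli's inequality. Let $\rho=\prod_t\rho_t$. Since $\sum_tb_t\le R$ by (c), we obtain $\E_\mu[\rho^{\pm\lambda}]\le(1-\kappa)^{-R}\le2$. By Markov's inequality, both $P(\rho>e^{\eps/2})$ and $\mu(\rho<e^{-\eps/2})$ are at most $2e^{-(\lambda-1)\eps/2}=\delta/6$. Thus $P$ and $\mu$ are $(\eps/2,\delta/6)$-close.

Two databases that differ in record $i$ have the same output law under $\mu$. Their true output laws are therefore $(\eps,\delta')$-close for $\delta'=(1+e^{\eps/2})\delta/6+(1+e^\eps)\delta/10\le\delta$.
\end{proof}

\section{The Computation of a Single Group}\label{sec:forster}

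We next construct the algorithm $\cM$. For a positive definite $D\times D$ matrix $Q$ and nonzero $y,v\in\R^D$, define the squared margin
\[
\mar_Q(y,v)=\frac{\langle y,v\rangle^2}{(y^\top Q^{-1}y)(v^\top Qv)}\in[0,1].
\]

\begin{definition}
$Q$ \emph{spreads} a nonempty group $G$ if $\E_{i\in G}[\mar_Q(y,\bar p_i)]\ge\frac1{4D}$ for every $y\ne0$.
\end{definition}

\subsection{Convex Combinations of Nearly Optimal Matrices}

Forster transforms are the minimizers of Tyler's objective \cite{Tyl87},
\[
\Phi_G(Q)=D\cdot\E_{i\in G}\big[\ln(\bar p_i^\top Q\bar p_i)\big]-\ln\det Q .
\]
This function is invariant under scaling of $Q$, but it is not convex. Call $Q$ \emph{$\eta$-stable for $G$} if $\Phi_G(Q)\le\Phi_G(Q')+\eta$ whenever $Q/2\preceq Q'\preceq Q$.

\begin{lemma}\label{lem:convex}
Every convex combination of matrices that are $\frac1{8D^2}$-stable for $G$ spreads $G$.
\end{lemma}
\begin{proof}
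Write $\Phi=\Phi_G$. For positive definite $A,B$, let $C=(A^{-1}+B^{-1})^{-1}$ be their parallel sum. We claim that
\begin{equation}\label{eq:sub}
\Phi(A+B)-\Phi(B)\le\Phi(A)-\Phi(C).
\end{equation}
First, $\det C\cdot\det(A+B)=\det A\cdot\det B$. Second, for $v\ne0$ and $y=Cv$, the Cauchy--Schwarz inequality gives
\[
v^\top Cv=y^\top A^{-1}y+y^\top B^{-1}y\ge(v^\top Cv)^2\Big(\frac1{v^\top Av}+\frac1{v^\top Bv}\Big).
\]
That is, $(v^\top Cv)(v^\top(A+B)v)\le(v^\top Av)(v^\top Bv)$. Taking logarithms proves \eqref{eq:sub}. If $A\preceq B$ then $A/2\preceq C\preceq A$. So if, in addition, $A$ is $\eta$-stable, then $\Phi(A+B)-\Phi(B)\le\eta$.

Let $Q$ be the given convex combination. By Carath\'eodory's theorem and scale invariance, $Q$ is a sum of at most $D(D+1)/2+1\le D^2$ matrices, each $\frac1{8D^2}$-stable and each $\preceq Q$. Fix $y\ne0$ and let
\[
B=Q+\frac{2yy^\top}{y^\top Q^{-1}y}\succeq Q .
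\]
Adding the summands of $Q$ to $B$ one at a time gives $\Phi(B+Q)-\Phi(B)\le1/8$.

On the other hand, let $\mu_i=\mar_Q(y,\bar p_i)$. Then $\bar p_i^\top B\bar p_i=(1+2\mu_i)\,\bar p_i^\top Q\bar p_i$, while $\det B=3\det Q$ and $\det(B+Q)=2^{D+1}\det Q$. Therefore
\[
\Phi(B+Q)-\Phi(B)=\ln\frac32-D\cdot\E_{i\in G}\Big[\ln\frac{1+2\mu_i}{1+\mu_i}\Big]\ge\ln\frac32-D\cdot\E_{i\in G}[\mu_i].
\]
The lemma follows because $\ln\frac32-\frac18>\frac14$.
\end{proof}

\subsection{The Algorithm}

For a group $B$ with $|B|\ge D$, apply Fact~\ref{fact:forster} to $\{\bar p_i\}_{i\in B}$, as Claim~\ref{claim:shift} allows. Choose $A$ by a fixed rule and set $Q_B=A^\top A$. For $|B|<D$ set $Q_B=I$. Let $\cY$ be the set of all entries of all matrices $Q_B$, over all groups and all databases. It is a public set of size at most $D^2(|\cU|+1)^n$, so $\log^*|\cY|\le\log^*|\cU|+\log^*(nD)+O(1)$. We regard the matrices $Q_B$ as points of $\cY^q$, where $q=D(D+1)/2$.

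\begin{center}\fbox{\parbox{.94\textwidth}{
\begin{center}\textbf{Algorithm $\Spread$}\end{center}
\begin{enumerate}
\item[(i)] The input is a group $G$ with its records. Let $k$ be given by Proposition~\ref{prop:hull} for $\cY$, $q$, $\delta_0$ and failure probability $\beta_0/3$.
\item[(ii)] Assign each member of $G$, independently and uniformly, to one of the blocks $B_1,\dots,B_k$.
\item[(iii)] Run the algorithm of Proposition~\ref{prop:hull} on $Q_{B_1},\dots,Q_{B_k}$. Return its output if it is positive definite, and return $I$ otherwise.
\end{enumerate}}}\end{center}

\begin{proposition}\label{prop:spread}
$\Spread$ satisfies Requirement~\ref{req:groups}(d). There is $m=\tO(d^{19}\log^*|\cU|)$ such that, if $|G|\ge m$, its output spreads $G$ with probability at least $1-\beta_0$.
\end{proposition}
\begin{proof}
\textbf{Utility.} We first check that $Q_B$ minimizes $\Phi_B$ when $|B|\ge D$. Write any positive definite matrix as $A^\top NA$, and let $u$ range over the unit vectors of Fact~\ref{fact:forster}. By Jensen's inequality,
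\[
\Phi_B(A^\top NA)-\Phi_B(Q_B)=D\,\E[\ln(u^\top Nu)]-\ln\det N\ge D\,\E[u^\top(\ln N)u]-\operatorname{tr}\ln N=0 .
\]

Let $\alpha=1/(8D^3)$. A set $\{v:v^\top Nv>0\}$, with $N$ symmetric, is an open halfspace in the $q$ monomials $v_jv_l$. Take a large enough $b=\tO(q/\alpha^2)$, and let $m=2kb=\tO(D^{11}\cdot D^8\log^*|\cU|)$. Given its size, each block is a uniformly random subset of $G$. By the Chernoff bound and Fact~\ref{fact:vc}, with probability at least $1-2\beta_0/3$ every block has at least $b\ge D$ members and preserves, up to $\pm\alpha$, the fraction of the vectors $\{\bar p_i\}_{i\in G}$ in every such set.

Let $B$ be such a block and let $Q_B/2\preceq Q'\preceq Q_B$. The function $g(v)=\ln\frac{v^\top Q_Bv}{v^\top Q'v}$ takes values in $[0,\ln2]$, and $g(v)>\tau$ if and only if $v^\top(Q_B-e^\tau Q')v>0$. Integrating over $\tau$, the averages of $g$ over $G$ and over $B$ differ by at most $\alpha$. Thus
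\[
\Phi_G(Q_B)-\Phi_G(Q')\le\Phi_B(Q_B)-\Phi_B(Q')+D\alpha\le\frac1{8D^2}.
\]
With probability at least $1-\beta_0/3$, step (iii) returns a convex combination of these stable matrices, and Lemma~\ref{lem:convex} applies.

\medskip\noindent\textbf{Privacy.} For a fixed assignment to blocks, adding a user changes at most one of the $k$ matrices.
\end{proof}

\section{Reducing the Domain}\label{sec:main}

\subsection{The Grid of a Matrix}

Given a positive definite $Q$, let $\phi(x)=Q^{1/2}\bar x$. For $p\in\R^d$, let $j$ be the first index that maximizes $|\phi_j(p)|$, let $\sigma$ be the sign of $\phi_j(p)$, and let $k_l=\lfloor3D\,\phi_l(p)/|\phi_j(p)|\rfloor$ for $l\ne j$. Define
\[
\cell_Q(p)=\big\{x\in\R^d:\ \sigma\phi_j(x)\ge0,\quad k_l\,\sigma\phi_j(x)\le3D\,\phi_l(x)\le(k_l+1)\,\sigma\phi_j(x)\ \text{ for all }l\ne j\big\}.
\]
This set contains $p$ and is an intersection of $2D-1$ halfspaces. As $p$ varies we obtain at most $2D(6D+1)^d$ sets, the \emph{cells of $Q$}.

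\begin{claim}\label{claim:cells}
If $Q$ spreads $G$, then for every halfspace $h_y$ there are at least $|G|/(8D)$ users $i\in G$ such that $h_y$ does not split $\cell_Q(p_i)$.
\end{claim}
\begin{proof}
Squared margins are at most $1$, so at least $|G|/(8D)$ members have $\mar_Q(y,\bar p_i)\ge1/(8D)$. Let $i$ be one of them and let $x\in\cell_Q(p_i)$. Since $\phi(x)\ne0$, the defining inequalities force $\sigma\phi_j(x)>0$. Put $\psi(x)=\phi(x)/|\phi_j(x)|$. Then $\|\psi(x)-\psi(p_i)\|\le\sqrt D/(3D)$.

Let $\hat y$ be the unit vector in direction $Q^{-1/2}y$. Then $\langle y,\bar x\rangle$ has the sign of $\langle\hat y,\psi(x)\rangle$, and
\[
|\langle\hat y,\psi(p_i)\rangle|\ge\frac{\|\psi(p_i)\|}{\sqrt{8D}}\ge\frac1{\sqrt{8D}}>\frac1{3\sqrt D}.
\]
So this sign is the same for all $x$ in the cell.
\end{proof}

A \emph{child} of a simplex $\Delta$ in a cell $C$ is a simplex all of whose vertices are vertices of the polytope $\Delta\cap C$. By Carath\'eodory's theorem, the children cover $\Delta\cap C$. A simplex is an intersection of at most $2D$ halfspaces. Hence $\Delta\cap C$ has at most $2^{4D}$ vertices, and there are at most $2^{4D^2}$ children.

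\subsection{The Algorithm}

Let $\beta_0=\beta/(4n^3)$ and $\delta_0=\delta/(10n)$. Let $m$ be as in Proposition~\ref{prop:spread}, increased if necessary so that $2^m\ge(Dn+1)^D/\beta_0$. Let $N_0=D^{O(D)}$ bound the number of containers in Fact~\ref{fact:containers} for $\theta=1/(8D^2)$, and let $\lambda$ be as in Theorem~\ref{thm:groups}. Set
\begin{gather*}
r=\Big\lceil4D\ln\frac{N_0}{\beta_0}\Big\rceil,\qquad
H=\Big\lceil\log_2\frac{(n+1)^{2m}}{\beta_0}\Big\rceil,\qquad
R=64DrH,\\
L=\lfloor\log_2n\rfloor+1,\qquad
\gamma=\frac1{12\lambda^2LR},\qquad
K_0=\frac{6m}\gamma .
\end{gather*}
For $0\le s<L$ let $n_s=n/2^s$ and $T_s=\lfloor Rn_s/(4m)\rfloor$. Fix a simplex $\Delta_0$ that contains $a+z_i$ for all $a\in\cU$ and $i\in[n]$.

\begin{center}\fbox{\parbox{.94\textwidth}{
\begin{center}\textbf{Algorithm $\Reduce$}\end{center}
\begin{enumerate}
\item[(i)] If $LK_0\ge n$, return the partition with one part. Otherwise give each user $i$ the simplex $\Delta_i=\Delta_0$ and the counter $c_i=0$.
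\item[(ii)] For each stage $s=0,\dots,L-1$, repeat the following step $T_s$ times.
\begin{enumerate}
\item[(a)] User $i$ is \emph{eligible} if $sR\le c_i<(s+1)R$. A group is \emph{admissible} if it has at most $2m$ members, all of them are eligible, and one halfspace splits all their simplices. The empty group is admissible.
\item[(b)] Draw an admissible $G$ with probability proportional to $\gamma^{|G|}$. Publish $Q=\Spread(G)$.
\item[(c)] For each $i\in G$, increment $c_i$ and replace $\Delta_i$ by a child of $\Delta_i$ in $\cell_Q(p_i)$ that contains $p_i$, chosen by a fixed rule.
\end{enumerate}
\item[(iii)] Let $\cC$ be the set of all simplices that can be reached from $\Delta_0$ by passing at most $LR$ times to a child in some cell of some published matrix.
\item[(iv)] Return the partition of $\cU$ in which $a$ and $a'$ share a part if and only if
\[
a+z_i\in\Delta\iff a'+z_i\in\Delta\qquad\text{for all $i\in[n]$ and $\Delta\in\cC$.}
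\]
\end{enumerate}}}\end{center}

\begin{theorem}[Restatement of Theorem~\ref{thm:introMain}]\label{thm:main}
$\Reduce$ is $(\eps,\delta)$-differentially private. For some
\[
K=\tO\big(d^{41}(\log^*|\cU|)^2/\eps^2\big),
\]
its output always has at most $2^K$ parts, and with probability at least $1-\beta$ the following holds. For every halfspace $h$, there are at most $K$ indices $i$ such that $h$ splits the part of $a_i$.
\end{theorem}

The partition with one part achieves $K=n$, so the logarithms hidden by $\tO$ may all be bounded by $O(\log\frac n{\beta\delta})$, as in Theorem~\ref{thm:introMain}. We have $r=\tO(d^2)$, $H=\tO(m)$ and $R=\tO(d^3m)$. Therefore $LK_0=\tO(d^3m^2/\eps^2)$ is within the stated bound, and the theorem holds when $LK_0\ge n$.

From now on assume $LK_0<n$. Then $LH\le LR\le n$, and the total number of steps is $T\le Rn\le n^2$. We will repeatedly use the fact that, within a stage, the simplices and the set of eligible users only shrink, and hence so does the family of admissible groups.

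Call a moment \emph{crowded} if some halfspace splits the simplices of at least $K_0$ eligible users.

\begin{claim}\label{claim:large}
Given any history that leads to a crowded moment, the next group of the stage has at least $m$ members with probability at least $1-\beta_0$.
\end{claim}
\begin{proof}
For each halfspace, consider the set of eligible users whose simplices it splits. This set is determined by which of the at most $Dn$ vertices the halfspace contains, so there are at most $(Dn+1)^D$ such sets. The admissible groups are their subsets of size at most $2m$.

Let $c\ge K_0$ be the size of the largest such set, and let $f(j)=\binom cj\gamma^j$. For $j<2m$ we have $f(j+1)/f(j)\ge\gamma(c-2m)/(2m)\ge2$. The admissible groups have total weight at least $f(2m)$. Those with fewer than $m$ members have total weight at most
\[
(Dn+1)^D\sum_{j<m}f(j)\le(Dn+1)^Df(m)\le(Dn+1)^D\,2^{-m}f(2m)\le\beta_0f(2m).\qedhere
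\]
\end{proof}

A step \emph{surprises} user $i$ if $i\in G$ and, before the update, $\Delta_i\not\subseteq\cell_Q(p_i)$. The next lemma is where we use that the groups are random.

\begin{lemma}\label{lem:surprise}
For every user $i$ and stage $s$, the probability that $i$ is surprised more than $rH$ times in stage $s$ is at most $(H+T_s)\beta_0$.
\end{lemma}
\begin{proof}
Give each pair $(G,Q)$ the weight $w(G,Q)=\gamma^{|G|}\Pr[\Spread(G)=Q]$, and ignore pairs of weight zero. These weights do not change with time. Let $\cW_t$ be the set of pairs that would surprise $i$ at step $t$: those for which $G$ is admissible, $i\in G$, and $\Delta_i\not\subseteq\cell_Q(p_i)$. Within the stage, $\cW_{t+1}\subseteq\cW_t$. Given the past, and given that step $t$ surprises $i$, the pair drawn is distributed on $\cW_t$ proportionally to $w$.

Divide the stage into \emph{epochs}, each ending with its $r$th surprise of $i$. Condition on the history at the start of an epoch. Let $\cW$ be the set of surprising pairs at that time, and suppose that $W=w(\cW)>0$. We show that the probability that the epoch is completed and leaves a set $\cW'$ of surprising pairs with $w(\cW')>W/2$ is at most $\beta_0$.

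For $x\in\R^d$ let $\Out(x)=\{(G,Q)\in\cW:x\notin\cell_Q(p_i)\}$. We first find a family $\cZ$ of at most $N_0$ subsets of $\cW$ such that
\begin{equation}\label{eq:Z}
\text{for every $x\in\R^d$ there is $Z\in\cZ$ with}\quad Z\subseteq\Out(x)\quad\text{and}\quad w(\Out(x)\setminus Z)\le\frac W{4D}.
\end{equation}
Each cell is defined by $2D-1$ inequalities $\langle v,\bar x\rangle\ge0$. Let $\nu$ be the law of a uniformly random defining vector $v$ of $\cell_Q(p_i)$, where $(G,Q)$ is drawn from $\cW$ proportionally to $w$. Apply Fact~\ref{fact:containers} with $\theta=1/(8D^2)$. For each container $J$, put in $\cZ$ the set $Z_J$ of pairs whose cell has a defining vector outside $J$. Given $x$, let $J$ be the container of $g=\{v:\langle v,\bar x\rangle\ge0\}$. Then $Z_J\subseteq\Out(x)$. Every pair in $\Out(x)\setminus Z_J$ has a defining vector in $J\setminus g$, so these pairs have weight at most $2D\theta W$. This proves \eqref{eq:Z}.

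Now suppose that the epoch is completed with $w(\cW')>W/2$. The cell of each pair in $\cW'$ is convex and does not contain the current simplex $\Delta_i$, so it misses one of its at most $D$ vertices. Thus some vertex $x$ has $w(\Out(x)\cap\cW')>W/(2D)$, and the set $Z$ given by \eqref{eq:Z} has $w(Z\cap\cW')>W/(4D)$. This set has two properties.
\begin{itemize}
\item At every step $t$ of the epoch, $w(Z\cap\cW_t)\ge w(\cW_t)/(4D)$, because $\cW'\subseteq\cW_t\subseteq\cW$.
\item None of the $r$ surprising pairs drawn in the epoch lies in $Z$. Indeed, $x\in\Delta_i$, and by step (c) the current $\Delta_i$ lies in the cell of each of these pairs.
\end{itemize}
For a fixed $Z\in\cZ$, a surprise at a step where the inequality in the first property holds misses $Z$ with conditional probability at most $1-1/(4D)$. So the epoch is completed with both properties with probability at most $(1-1/(4D))^r\le\beta_0/N_0$. A union bound over $\cZ$ gives the claimed bound for the epoch.

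At the start of the stage the surprising pairs have weight at most $(n+1)^{2m}$. Hence, except with probability $H\beta_0$, if $H$ epochs are completed then this weight has dropped to at most $\beta_0$. The total weight of the admissible groups is always at least $1$, the weight of the empty group. So each later step surprises $i$ with probability at most $\beta_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Utility.} At most $n_s$ users are eligible at the start of stage $s$. This is clear for $s=0$. A user who is eligible at the start of stage $s+1$ has joined $R$ groups during stage $s$, and there are at most $2mT_s/R\le n_s/2$ such users. Since $n/2^L<1$, the same count shows that no counter reaches $LR$. Thus for every user there is a stage $s<L$ such that she is still eligible at its end, and her simplex does not change afterwards.

By Claim~\ref{claim:large}, Proposition~\ref{prop:spread} and Lemma~\ref{lem:surprise}, the following two statements hold except with probability $2T\beta_0+n(LH+T)\beta_0\le4n^3\beta_0=\beta$.
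\begin{itemize}
\item In every step taken at a crowded moment, $|G|\ge m$ and $Q$ spreads $G$.
\item No user is surprised more than $rH$ times in one stage.
\end{itemize}
Assume that they hold, and consider a step taken at a crowded moment. Some halfspace splits $\Delta_i$ for all $i\in G$. By Claim~\ref{claim:cells}, for at least $m/(8D)$ of these users it does not split $\cell_Q(p_i)$. All of those users are surprised.

If the end of stage $s$ were crowded, then all moments of that stage would be crowded. Since $H\ge m$ and $n_s\ge1$, we have $Rn_s/(4m)\ge1$, and so $T_s>Rn_s/(8m)$. The stage would then contain at least
\[
T_s\cdot\frac m{8D}>\frac{Rn_s}{64D}=n_s\,rH
\]
surprises, shared among at most $n_s$ users. This is a contradiction. Summing over the stages, every halfspace splits fewer than $LK_0$ of the final simplices.

Fix a halfspace $h$, and let $h'$ be given by Claim~\ref{claim:shift}. Let $i$ be a user whose final simplex $\Delta_i$ is not split by $h'$, and let $a$ lie in the part of $a_i$. Since $\Delta_i\in\cC$ and $a_i+z_i\in\Delta_i$, we also have $a+z_i\in\Delta_i$. Hence
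\[
a\in h\iff a+z_i\in h'\iff a_i+z_i\in h'\iff a_i\in h,
\]
and $h$ does not split the part of $a_i$.

\medskip\noindent\textbf{Size.} We have $|\cC|\le(n^2\cdot2^{O(D^2)})^{LR}$. The part of a point is determined by its membership in at most $2Dn|\cC|$ halfspaces. By Fact~\ref{fact:vc}, the logarithm of the number of parts is $O(DLR(D^2+\log n))=\tO(d^6m)$, which is within the stated bound.

\medskip\noindent\textbf{Privacy.} Step (ii) is a group process in which the state of user $i$ is $(p_i,\Delta_i,c_i)$. It satisfies Requirement~\ref{req:groups} with $LR$ in place of $R$, and $\delta_0\le\delta/(10LR)$. By Theorem~\ref{thm:groups}, the sequence of published matrices is $(\eps,\delta)$-differentially private. Steps (iii) and (iv) are post-processing.
\end{proof}

\section{Applications}\label{sec:apps}

Fix a representative in each part of the published partition. Let $\cU'$ be the set of representatives, let $\pi:\cU\to\cU'$ map each point to its representative, and let $\pi(S)=(\pi(a_1),\dots,\pi(a_n))$. For a fixed $\pi$, changing one record of $S$ changes at most one record of $\pi(S)$. Theorem~\ref{thm:main} and composition therefore give the following.

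\begin{corollary}\label{cor:transfer}
Running $\Reduce$ on $S$, and then any $(\eps',\delta')$-differentially private algorithm on $\pi(S)$, is $(\eps+\eps',\delta+\delta')$-differentially private. The second algorithm works over a domain with $\log_2|\cU'|\le K$. With probability at least $1-\beta$, simultaneously for all $j$, every Boolean function of $j$ halfspaces has the same value on $a_i$ and on $\pi(a_i)$ for all but $jK$ indices $i$.
\end{corollary}

This covers, for instance, boxes, polytopes and linear decision trees. Balls and polynomial inequalities of fixed degree are covered by first mapping each point to its vector of monomials.

\subsection{Halfspace Range Counting}

\begin{theorem}[Restatement of Theorem~\ref{thm:introCount}]\label{thm:count}
Let $\zeta\in(0,1/2)$. There are $K'=\poly\big(d,\log^*|\cU|,\frac1\eps,\frac1\zeta,\log\frac n{\beta\delta}\big)$ and an $(\eps,\delta)$-differentially private algorithm that outputs nonnegative weights $\omega$ on $\cU$ such that, with probability at least $1-\beta$, every open or closed halfspace $h$ satisfies
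\[
(1-\zeta)|S\cap h|-K'\le\omega(h)\le(1+\zeta)|S\cap h|+K'.
\]
\end{theorem}
\begin{proof}
Use Corollary~\ref{cor:transfer} with the algorithm of Proposition~\ref{prop:prem}, giving half of $\eps$, $\delta$ and $\beta$ to each of the two algorithms. Let $\cF$ be the family of subsets that halfspaces cut from $\cU'$. Then $\log|\cF|=O(dK)$, and $|\pi(S)\cap h|$ differs from $|S\cap h|$ by at most $K$. So $K'=2K+\tO(dK^{3/2}/(\zeta\eps))$ suffices.
\end{proof}

With $\zeta=1/3$, the guarantee of Theorem~\ref{thm:count} implies, for every open or closed halfspace $h$,
\begin{equation}\label{eq:gap}
|S\cap h|=0\ \Longrightarrow\ \omega(h)\le K'\ \Longrightarrow\ |S\cap h|\le3K'.
\end{equation}

\subsection{Feasible Regions and Convex Hulls}

\begin{proof}[Proof of Theorem~\ref{thm:introLP}]
Regard the constraint $\langle a,x\rangle\ge w$ as the point $(a,w)$ of $\cU=\{-X,\dots,X\}^{d+1}$. The constraints that $x$ violates are those in the open halfspace $g_x=\{(a,w):\langle a,x\rangle<w\}$. Apply Theorem~\ref{thm:count} in dimension $d+1$ with $\zeta=1/3$. Let $\cD=\{x:\omega(g_x)\le K'\}$, and output the closure $\cP$ of $\conv(\cD)$. The set $\cD$ is a finite union of polyhedra, one for each way of dropping constraints of total weight at most $K'$. Hence $\cP$ is a polyhedron.

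By \eqref{eq:gap}, every feasible point lies in $\cD$, and every point of $\cD$ violates at most $3K'$ constraints. We finish as in \cite[Claim 4.1]{KMST20}. A point of $\conv(\cD)$ is a convex combination of at most $d+1$ points of $\cD$, and it can only violate constraints that one of them violates. So it violates at most $3(d+1)K'$ constraints. The set of points with this property is closed, and therefore contains $\cP$.
\end{proof}

The \emph{Tukey depth} of $x$ is the least number of points of $S$ in a halfspace that contains $x$.

\begin{corollary}\label{cor:hull}
There is an $(\eps,\delta)$-differentially private algorithm that, given $S\in\cU^n$, outputs a convex set. With probability at least $1-\beta$, this set is contained in $\conv(S)$ and contains every point of Tukey depth greater than $3K'$, where $K'$ is the bound of Theorem~\ref{thm:count} for $\zeta=1/3$.
\end{corollary}
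\begin{proof}
Output the intersection of all halfspaces whose complement has weight at most $K'$. By \eqref{eq:gap}, these include all halfspaces that contain $S$. A point outside the intersection lies in an open halfspace with at most $3K'$ points of $S$, so its depth is at most $3K'$.
\end{proof}

\begin{corollary}
Given any system of $n$ constraints as in Theorem~\ref{thm:introLP}, feasible or not, an $(\eps,\delta)$-differentially private algorithm can find, with probability at least $1-\beta$, a point that violates at most $\poly\big(d,\log^*X,\frac1\eps,\log\frac n{\beta\delta}\big)$ more constraints than the best point.
\end{corollary}
\begin{proof}
The constraints in $\cU'$ determine $2^{O(dK)}$ patterns on $\R^d$. Pick one point for each pattern and run the exponential mechanism \cite{MT07} on $\pi(S)$. By Corollary~\ref{cor:transfer}, the excess is at most $2K+O((dK+\log\frac1\beta)/\eps)$.
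\end{proof}

\subsection{Continual Observation}

\begin{corollary}
Let the records of $S$ arrive one at a time. There is an online algorithm whose whole sequence of outputs is $(\eps,\delta)$-differentially private and which, with probability at least $1-\beta$, provides at every time $t$ and for every $t'\le t$ the guarantee of Theorem~\ref{thm:count} for the window $(a_{t'},\dots,a_t)$, with an additive error of the same form. The same holds for Theorem~\ref{thm:introLP} and Corollary~\ref{cor:hull}.
\end{corollary}
\begin{proof}
We use the binary tree technique \cite{DNPR10,CSS11}. Whenever a dyadic block of the stream is completed, run Theorem~\ref{thm:count} on it with parameters $\eps/L$, $\delta/L$ and $\beta/(2n)$. Each record lies in at most $L$ blocks, and there are at most $2n$ blocks. Each window is a disjoint union of at most $2L$ completed blocks. Adding their weights preserves the relative error and multiplies the additive error by at most $2L$. The other two results use only \eqref{eq:gap}.
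\end{proof}

\section{Open Questions}

Theorem~\ref{thm:main} is quadratic in $\log^*|\cU|$ and has degree $41$ in $d$. We have not tried to optimize these exponents, and we know of no lower bound that rules out $K=\tO(d\log^*|\cU|/\eps)$. Most of the loss in $d$ comes from Proposition~\ref{prop:spread}: any algorithm with the same guarantee for groups of size $m$ bounds the number of points in split parts by $\tO(d^3m^2/\eps^2)$, provided $m\ge d$. It is also open whether a polyhedron as in Theorem~\ref{thm:introLP}, perhaps given as a projection of a larger one, can be computed in polynomial time. Finally, Theorem~\ref{thm:groups} uses no geometry, and it would be interesting to know which other set systems admit a private domain reduction.

\end{document}
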